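# Bayesian networks on infinite alphabets with identical low-order marginals, and the limits of testing by entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

Canonne and Yang [CY24] use entropy to reduce identity testing of in-degree-$d$ Bayesian networks, on unrelated graphs, to tests on marginals of $d+1$ variables. We determine how far such a reduction can go as the alphabet grows.

For every $t$, we construct two in-degree-2 networks $p,q$ on finitely many integer-valued variables that have *identical* marginals on every $t$ variables, yet are at total variation distance at least $0.99$. The example only just fails to have finite entropy, as $\Pr_{X\sim q}[\log(1/q(X))>s]=O(1/s)$. This is sharp: if the tail is $o(1/s)$, then marginals of $d+1$ variables determine $q$ among in-degree-$d$ networks.

For an alphabet of size $K$, we show that Hellinger distance $\varepsilon$ between two $n$-node networks guarantees distance $\Theta(\varepsilon^2/(n\log K))$, and no more, on some $t$-variable marginal. This holds for fixed $2\le d<t$, $\varepsilon\le1/2$, large $n$, and $\log K$ at least a large multiple of $n/\varepsilon^2$. Our lower bounds apply to testers that work through marginals.

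## 1 Introduction

A Bayesian network of in-degree $d$ (a degree-$d$ Bayes net, for short) is assembled from conditional distributions on at most $d+1$ variables each. Efficient identity testers exploit this by comparing the unknown net $p$ with the reference net $q$ on small sets of variables. Their soundness rests on *localization*: two nets that are far apart must differ on some low-order marginal.

When $p$ and $q$ share a graph, localization follows from an inequality of Daskalakis and Pan [DP17] in which the alphabet plays no role. Canonne and Yang [CY24], working with binary variables, removed the need for any relation between the two graphs. Their key step [CY24, Lemma 3.4] compares the *entropies* of the marginals.

Entropy is sensitive to the alphabet. It becomes less stable as the alphabet grows, and for an integer-valued variable it can be infinite. The conclusion of the argument does not mention entropy, however, so one may hope for a better proof that avoids this dependence, perhaps using larger marginals.

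> **Localization for unrelated graphs:** Is there a $t=t(d)$ such that two degree-$d$ Bayes nets that are far apart must differ on a marginal of $t$ variables, by an amount independent of the alphabet? Must they differ on such a marginal at all?

We answer both questions in the negative, and find the tail condition at which localization breaks down. Write $T_q(s):=\Pr_{X\sim q}[\log(1/q(X))>s]$, so that $H(q)=\int_0^\infty T_q(s)\,ds$.

**Theorem 1.1.**

*(i) For every $t\ge1$ there are an integer $n$ and degree-2 Bayes nets $p,q$ over $\mathbb N^n$ such that $p_S=q_S$ whenever $|S|\le t$, while $d_{\rm TV}(p,q)\ge0.99$ and $T_q(s)=O(1/s)$.*

*(ii) If $p,q$ are degree-$d$ Bayes nets over $\mathbb N^n$ with $p_S=q_S$ whenever $|S|\le d+1$, and $\liminf_{s\to\infty}sT_q(s)=0$, then $p=q$.*

Finite entropy implies the tail condition in (ii), whereas in (i) the surprisal $\log(1/q(X))$ has finite moments of every order below one. The example also has a version with smooth bounded densities on $\mathbb R^n$ (Remark 2.7). In-degree 2 is the smallest possible, since any two trees have a common factorization with factors on six variables [DP17, Corollary 3.1].

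**Application: testing over large finite alphabets.** A finite version of the construction gives the exact price of a large alphabet.

**Theorem 1.2** (Informal; see Theorem 3.1). *Fix $2\le d<t$. Let $\varepsilon\le1/2$, let $n$ be large, and let $\log K$ be at least a large multiple of $n/\varepsilon^2$. Over pairs of degree-$d$ Bayes nets on $[K]^n$ with $d_{\rm H}(p,q)\ge\varepsilon$,*
$$\inf_{p,q}\ \max_{|S|\le t}\ d_{\rm H}(p_S,q_S)=\Theta\Big(\frac{\varepsilon^2}{n\log K}\Big).$$

The entropy tester of [CY24], run on these marginals at accuracy $\varepsilon^2/n$, has a term of order $n^2\log^2K/\varepsilon^4$ in its sample complexity. In the above range, every algorithm that sees $t$ coordinates per sample must pay this term, even if it knows both hypotheses (Corollary 3.2). We make no claim about testers that use whole samples in an arbitrary way, and we prove no new lower bound for binary variables.

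### 1.1 Related work

Testing of Bayes nets was initiated in [CDKS20, DP17]. For a common graph, [DP17] bound $d_{\rm H}^2(p,q)$ by the sum of the squared Hellinger distances on each node together with its parents. For a known topological order, marginals of $2d+1$ variables determine the net [WJB02].

For unrelated graphs, [CY24] localize through the Chow–Liu decomposition [CL68]. Canonne, Pote, Scarlett and Yang [CPSY26] improved their identity tester and extended the method to two unknown nets, again through local entropies and for binary variables. To our knowledge, it was not known whether any dependence on the alphabet is necessary. The positive half of Theorem 1.2 is a variant of these arguments. Its use of the entropy of a mixture follows Kim [Kim14].

Our example draws on a classical anomaly. Simons [Sim77] observed that the mean of a sum of three non-integrable variables is not determined by their individual laws. Sums of symmetric variables behave similarly [CS83, RS86]. Puccetti, Rigo, Wang and Wang [PRWW17] give an explicit example based on doubling, and show that $o(1/s)$ tails exclude the anomaly for constant sums. We need a version for joint marginals of order $t$, and above all we need to realize it in two Bayes nets with every node observed.

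For the latter we borrow from cryptography. We use the notion of a circuit that keeps a secret from $t$ probes [ISW03], and the evaluation of multilinear maps on shared inputs, as in locally random reductions and private information retrieval [BFKR97, CGKS98]. We prove all the versions that we use.

### 1.2 Techniques overview

**Hiding a sum.** The function $\log(p/q)$ is a sum of local terms. If the marginals agree, each term has the same law under $p$ and $q$. Yet the sum has positive mean under $p$ and negative mean under $q$, so the terms cannot all be integrable. We therefore start from heavy-tailed integers $y_1,\dots,y_m$ whose sum is a random sign that is exactly independent of any few of them.

**From sums to likelihood ratios.** An integer becomes a log-probability when it is used as the length of a uniformly random string. Under $q$, we draw strings whose lengths are governed by the $y_k$ and concatenate them. Under $p$, we draw the long string first and cut it up. The likelihood ratio then depends on a single hidden sign.

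**Two parents per node.** These global operations must be performed by local steps that do not reveal the sign. Secret sharing needs a word length. But if one node bounded the sizes of all the others, we could condition on it and be back in the finite case. We instead run $m$ computations with $m$ different word lengths, and secretly keep the result of the longest.

**Preliminaries and notation.** Logarithms are natural unless marked, and $\mathbb N=\{0,1,\dots\}$. We write $p_S$ for the marginal of $p$ on $S$, and $\|\cdot\|$ for the maximum norm. We set $d_{\rm H}^2(p,q)=\frac12\sum_x(\sqrt{p(x)}-\sqrt{q(x)})^2$ and use the standard inequalities
$$d_{\rm TV}^2\le2d_{\rm H}^2\le d_{\rm KL}\le d_{\chi^2}.$$

A degree-$d$ Bayes net factorizes as $p(x)=\prod_ip(x_i\mid x_{\Pi_i})$, where $\Pi_i$ is the set of at most $d$ parents of $i$ in a directed acyclic graph (DAG). The *family* of $i$ is $\{i\}\cup\Pi_i$.

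A pair of distributions is a *post-processing* of another pair if a single Markov kernel maps the second pair to the first. This cannot increase any of the divergences above. A *sharing* of an element of a finite abelian group is a uniformly random tuple, of a given length, with that sum. The shares in any proper subtuple are independent and uniform, whatever the element.

## 2 A sharp tail condition

We prove the two parts of Theorem 1.1 in turn, starting with the short one.

### 2.1 Uniqueness for $o(1/s)$ tails

**Theorem 2.1.** *If two degree-$d$ Bayes nets $p,q$ over $\mathbb N^n$ agree on all marginals of at most $d+1$ variables, then*
$$d_{\rm KL}(p\|q)+d_{\rm KL}(q\|p)\le8n^2\liminf_{s\to\infty}sT_q(s).$$

*Proof.* A point lies in the support of a Bayes net exactly when its restriction to every family has positive probability. Hence $p$ and $q$ have the same support. On it, $\log(p/q)=\sum_{j=1}^{2n}f_j$, where each $f_j$ has the form $\pm\log q(x_i\mid x_\Pi)$ with $|\Pi|\le d$. Each $f_j$ has the same law under $p$ and $q$, and $|f_j(x)|\le\log(1/q(x))$.

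Clip each $f_j$ to $[-s,s]$, and let $F$ be the sum of the clipped functions. Then $\mathbb E_pF=\mathbb E_qF$ and $|F|\le2ns$. Let $E_s$ be the event that no clipping occurs. Its complement has probability at most $2nT_q(s)$ under either distribution, so
$$\sum_{x\in E_s}(p(x)-q(x))\log\frac{p(x)}{q(x)}=-\sum_{x\notin E_s}(p(x)-q(x))F(x)\le8n^2sT_q(s).$$
The terms on the left are nonnegative, and $E_s$ increases to the whole support as $s\to\infty$. □

### 2.2 A counterexample with $O(1/s)$ tails

We first describe the global steps that we can compile into two-parent nodes. In the construction all variables are bit strings, with integers written in binary. Strings of a given length are viewed as vectors over $\mathbb F_2$.

**Definition 2.2.** A function $f$ of a list of variables is *tame* if it is a finite sum
$$f=\bigoplus_k\Phi_k(g_{k,1},\dots,g_{k,u_k})\tag{1}$$
in which:

- the length of $f$ is determined by one variable $v_0$;
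- the map $\Phi_k$ is linear in each argument, and both the map and the lengths of its arguments are determined by $v_0$ and one more variable $v_k$;
- each $g_{k,i}$ is an arbitrary function of $v_0$, $v_k$ and one more variable.

The numbers of summands and arguments, and the choice of these variables, are fixed. Any of the variables may be omitted.

A *recipe* generates finitely many variables in order. Each is either drawn from a law depending on at most two earlier variables, or is a tame function of earlier variables. The *width* of an outcome is the greatest length of a variable or an argument $g_{k,i}$. The *shape* of the recipe consists of its numbers of variables, summands and arguments.

A *source* is a recipe whose variables include integers $y_1,\dots,y_m$ such that $\zeta:=\sum_ky_k$ is uniform on $\{-1,1\}$.

We repeatedly use the following observation. Any string-valued function $f(c_1,\dots,c_u)$ of finite-valued quantities, with fixed output length, is multilinear in their indicator vectors $g_1,\dots,g_u$:
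$$f=\bigoplus_{c_1,\dots,c_u}g_1[c_1]\cdots g_u[c_u]\;f(c_1,\dots,c_u).\tag{2}$$

The construction rests on three lemmas, proved in Appendices A, C and D respectively.

**Lemma 2.3.** *Let $P,Q$ be distributions on the same variables $V$, with the same support, each generated by a recipe in its own order. For every $t$ there are degree-2 Bayes nets $p,q$ on a common set of nodes containing $V$ such that:*

1. *$p_V=P$, $q_V=Q$, and $p,q$ have the same conditional law given $V$;*
2. *for any $t$ nodes, their conditional law given $V$ depends only on a fixed set of at most $4t$ variables of $V$;*
3. *there are $O(1)$ nodes, each holding $O(1)$ strings no longer than the larger of the two widths.*

*The constants depend only on $t$ and the two shapes.*

For an integer or integer vector $v$, let $\lambda(v)$ be the number of binary digits of $\|v\|$, with $\lambda(0)=0$.

**Lemma 2.4.** *Let $r\ge1$ and $m=8r$. There are a random vector $x\in\mathbb Z^m$ with $\sum_kx_k=1$, and a positive integer $D_0$, such that:*

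1. *$x_S$ and $-x_S$ have the same law whenever $|S|\le r$;*
2. *$\Pr[\|x\|>s]=O(1/s)$;*
3. *each $\Pr[x=v]$ is an integer multiple of $D_0^{-\lambda(v)}$.*

**Lemma 2.5.** *For every $r\ge1$ there is a source with $m=8r$ in which any $r$ variables are jointly independent of $\zeta$, and whose width $W$ satisfies $\Pr[W+\|y\|>s]=O(1/s)$.*

The next proposition turns any source into a pair of Bayes nets. We will use it again in Section 3.

**Proposition 2.6.** *Take a source with $m>4t$ and width $W$, and an integer $N\ge3$. There are degree-2 Bayes nets $p,q$ extending the source, and a function $\sigma\in\{-1,1\}$ of their nodes, such that:*

*(a) $p=2^{1+\sigma}\frac N{N+3}\,q$. Under both nets $\sigma$ is independent of the source, with $p(\sigma=1)=\frac4{N+3}$ and $q(\sigma=1)=\frac1N$.*

*(b) For each $|S|\le t$ there is a tuple $U$ of at most $4t$ source variables such that $(p_S,q_S)$ is a post-processing of the laws of $(U,\sigma\zeta)$ under $p$ and $q$.*

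*(c) There are $O(1)$ nodes, each holding $O(1)$ strings of length $O(N+W+\|y\|)$. The constants depend only on $t$ and the shape of the source.*

*Proof.* Put $M_k=|y_k|+1$. For $j,k\in[m]$, we add to the source the variables
$$a_j\in\mathbb Z_N,\quad b_j\in\mathbb Z_{N+3},\quad\kappa\in\{-1,1\},\quad\ell_k\in\mathbb N,\quad z_k\in\{0,1\}^{\ell_k},\quad w_{k,j}\in\{0,1\}^{M_k}.$$
The following quantities are derived from these, and are not themselves variables:

- $a=\sum_ja_j\in\{0,\dots,N-1\}$, $\ b=\sum_jb_j\in\{0,\dots,N+2\}$, and $w_k=\bigoplus_jw_{k,j}$;
- $\sigma=1$ if $a=N-1$, and $\sigma=-1$ otherwise;
- $\beta(b)$ is the empty string if $b<N-1$, and the two-bit expansion of $b-(N-1)$ otherwise.

Writing $\circ$ for concatenation, we impose the constraints
$$\begin{gathered}a=\min(b,N-1),\qquad\kappa=\sigma\zeta,\qquad\ell_k=M_k+\kappa y_k+\mathbf 1[k=1],\\ z_1\circ\cdots\circ z_m=\beta(b)\circ w_1\circ\cdots\circ w_m.\end{gathered}\tag{3}$$
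With $M=\sum_kM_k$, both sides of the last equation have length $M+1+\sigma$. Algorithm 1 samples a solution in two ways.

---

**Algorithm 1** Two ways to sample a solution of (3)

**Recipe $P$ (cut).**
1. Run the source.
2. Draw all $b_j$, all $w_{k,j}$, and $a_1,\dots,a_{m-1}$ uniformly.
3. Solve (3) for $a_m$, then $\kappa$, then the $\ell_k$, then the $z_k$.

**Recipe $Q$ (concatenate).**
1. Run the source.
2. Draw all $a_j$ uniformly, and compute $\kappa$ and the $\ell_k$.
3. Draw all $z_k$ uniformly, as well as $b_j$ and $w_{k,j}$ for $j<m$.
4. Solve (3) for $b_m$ and the $w_{k,m}$.

---

Appendix B checks that both are recipes, of bounded shape and of width $O(N+W+\|y\|)$.

Given the source, the random choices of either recipe are in bijection with the solutions of (3). Each solution has conditional probability
$$(N+3)^{-m}N^{-(m-1)}2^{-mM}\ \text{ under }P,\qquad N^{-m}(N+3)^{-(m-1)}2^{-(m-1)M}2^{-(M+1+\sigma)}\ \text{ under }Q.$$
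So the supports agree and $P/Q=2^{1+\sigma}N/(N+3)$. The law of $\sigma$, and its independence from the source, can be read off step 2 of each recipe. Lemma 2.3 now gives nets satisfying (a) and (c).

For (b), Lemma 2.3 reduces us to a set $D$ of at most $4t<m$ variables. Condition on the source and on $\sigma$. Then $P$ and $Q$ coincide, since their ratio depends only on $\sigma$. Under this conditional law, the $z_k$ are independent uniform strings of lengths $\ell_k$. Given also $b$ and $w_1,\dots,w_m$, the tuples $(a_j)_j$, $(b_j)_j$ and $(w_{k,j})_j$ are independent sharings, and $D$ misses a share of each.

Hence all shares and strings $z_k$ in $D$ are independent and uniform. Their ranges, and any $\ell_k$ in $D$, are determined by $\kappa$ and the corresponding $y_k$. Let $U$ consist of the source variables in $D$, together with $y_k$ for each $\ell_k$, $z_k$ or $w_{k,j}$ in $D$. Then the conditional law of $D$ depends only on $(U,\kappa)$, and $\kappa=\sigma\zeta$. □

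*Proof of Theorem 1.1.* Part (ii) follows from Theorem 2.1. For (i), apply Proposition 2.6 with $N=3$ to the source of Lemma 2.5 with $r=4t$.

In (b), the sign $\zeta$ is uniform and independent of $(U,\sigma)$. Thus $\sigma\zeta$ is uniform and independent of $U$ under both nets, and $p_S=q_S$ for all $|S|\le t$. On the other hand, $p(\sigma=1)=2/3$ and $q(\sigma=1)=1/3$.

By (c) and Lemma 2.5, the total length of the strings in an outcome exceeds $s/2$ with probability $O(1/s)$. At most $2^{s/2}(s+1)^{O(1)}$ outcomes have total length at most $s/2$. Therefore
$$T_q(s)\le O(1/s)+2^{s/2}(s+1)^{O(1)}e^{-s}=O(1/s).$$

Finally, take a large constant number of independent copies and merge the copies of each node into one. This preserves the two DAGs, the equality of marginals and the tail bound. A majority vote over the copies of $\sigma$ gives $d_{\rm TV}\ge0.99$. Every alphabet is countable, so it embeds in $\mathbb N$. □

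**Remark 2.7.** Let $t\ge3$ and let $G$ be the DAG of $q$. The projection $p_G=\prod_ip(x_i\mid x_{\Pi_i^G})$ equals $q$, and so is far from $p$. Thus the conclusion of [CY24, Lemma 3.4] fails here even though the marginals are identical.

For a real-valued example, add independent noise to each coordinate, with a smooth density compactly supported in $(0,1)$. Integer parts recover the original variables. The resulting smooth bounded densities factorize over the same DAGs, agree on all $t$-variable marginals, and are equally far apart.

## 3 Application to identity testing over large alphabets

Over a finite alphabet, localization does hold. We now find its rate.

**Theorem 3.1.**

*(i) For $K\ge2$, any two degree-$d$ Bayes nets over $[K]^n$ satisfy*
$$\max_{|S|\le d+1}d_{\rm H}(p_S,q_S)\ge\frac{d_{\rm H}^2(p,q)}{16\,n\log K}.$$

*(ii) For every $t$ there is a constant $C_t$ such that, if $n\ge C_t$, $0<\varepsilon\le1/2$ and $\log K\ge C_tn/\varepsilon^2$, then there are degree-2 Bayes nets over $[K]^n$ with*
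$$d_{\rm H}(p,q)\ge\varepsilon\qquad\text{and}\qquad\max_{|S|\le t}d_{\rm H}(p_S,q_S)\le\frac{C_t\,\varepsilon^2}{n\log K}.$$

Part (i) is proved in Appendix E.

*Proof of (ii).* Constants in this proof depend only on $t$. Let $L\ge N\ge3$ and $m=4t+1$. Define a distribution on the integers by $\mu(j)=\min(j,2L-j)^2/Z$ for $0<j<2L$, where the normalizer satisfies $Z\ge L^3/3$.

**The source.** Draw uniform signs $\zeta_1,\dots,\zeta_m$ and independent $y_1,\dots,y_{m-1}\sim\mu$. Set $y_m=\prod_j\zeta_j-\sum_{k<m}y_k$. By (2), this is a source of width $O(L)$ whose shape depends only on $t$. Proposition 2.6 gives nets $p^0,q^0$ on $n_0=O(1)$ nodes, over an alphabet of size $e^{O(L)}$. Since $4/(N+3)\ge2/N$,
$$d_{\rm H}^2(p^0,q^0)\ge\frac{(\sqrt2-1)^2}{2N}\ge\frac1{12N}.\tag{4}$$

**The marginals.** Let $U$ be as in Proposition 2.6(b). It misses some $\zeta_j$, so the signs in $U$ are independent of $(y,\sigma)$. If $U$ also misses $y_m$, then it is independent of $\zeta$ and the two laws coincide.

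Otherwise $U$ misses some $y_i$ with $i<m$. It can then be generated from $Y=y_i-\zeta$ and independent randomness. If $\alpha$ is the probability that $\sigma=1$, then for $e=\pm1$,
$$\Pr[Y=j,\ \sigma\zeta=e]=\tfrac12\big(\alpha\,\mu(j+e)+(1-\alpha)\,\mu(j-e)\big).$$
The two values of $\alpha$ differ by at most $3/N$, so
$$d_{\chi^2}(p^0_S\|q^0_S)\le\frac9{2N^2}\sum_{j,e}\frac{(\mu(j+e)-\mu(j-e))^2}{\frac1N\mu(j+e)+\frac23\mu(j-e)}.$$
Write $\mu(j+e)=u^2/Z$ and $\mu(j-e)=v^2/Z$, where $u,v\in\mathbb N$ and $|u-v|\le2$. There are at most $4L$ terms with $v\ge1$, and each is $O(1/Z)$. There are at most four terms with $v=0<u$, and each is $O(N/Z)$. As $N\le L$,
$$d_{\rm H}^2(p^0_S,q^0_S)=O\big(1/(NL)^2\big)\qquad\text{for }|S|\le t.\tag{5}$$

**Choice of parameters.** Place $B=\lfloor n/n_0\rfloor$ independent copies side by side, and pad with constant nodes. Take $N=\lfloor B/(24\varepsilon^2)\rfloor$ and $L=\lfloor c\log K\rfloor$, with $c$ small enough that the alphabet fits in $[K]$. For large $C_t$ we have $3\le N\le L$ and $N=\Theta(n/\varepsilon^2)$.

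Since $1-d_{\rm H}^2$ is multiplicative over independent copies, (4) gives $d_{\rm H}^2(p,q)\ge1-e^{-2\varepsilon^2}\ge\varepsilon^2$. A set of $t$ nodes meets at most $t$ copies, so (5) gives $d_{\rm H}(p_S,q_S)=O(1/(NL))$, as required. □

**Corollary 3.2.** *Fix $t$.*

*(a) Consider a tester that runs tests on marginals of at most $t$ variables, possibly reusing samples, and rejects if any of them rejects. Suppose their false-alarm probabilities sum to at most $1/3$. On the pair of Theorem 1.1(i), the tester accepts $p$ with probability at least $2/3$, whatever its sample size.*

*(b) Consider an algorithm that sees at most $t$ coordinates of each sample, chosen on the basis of earlier samples. To distinguish the pair of Theorem 3.1(ii) with probability $2/3$, it needs $\Omega_t(n^2\log^2K/\varepsilon^4)$ samples.*

*Proof.* In (a), each test rejects with the same probability under $p$ as under $q$, so a union bound applies.

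In (b), let $\delta=\max_{|S|\le t}d_{\rm H}(p_S,q_S)$. By induction, the two laws of the transcript after $R$ samples satisfy $1-d_{\rm H}^2\ge(1-\delta^2)^R$. Success requires $d_{\rm TV}\ge1/3$, hence $d_{\rm H}^2\ge1/18$, and so $R\ge1/(18\delta^2)$. □

The design in (a) is that of [CY24, Algorithm 2]. No change of local tests, and no increase in the size of the marginals to another constant, extends it to all integer-valued nets.

## 4 Conclusion and open problems

The finiteness of entropy is essentially the exact limit of localization for Bayes nets on unrelated graphs. Low-order marginals determine a discrete net when its surprisal has $o(1/s)$ tails, and can fail to do so with $O(1/s)$ tails. Over large finite alphabets, the factor $\log K$ lost by the entropy argument is necessary.

**Future directions.** Our nets have many nodes and many deterministic tables. What is the smallest counterexample for $t=3$? Is there one with full support? It would also be interesting to characterize the pairs of DAGs for which localization holds independently of the alphabet.

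## References

[BFKR97] D. Beaver, J. Feigenbaum, J. Kilian, P. Rogaway. Locally random reductions: improvements and applications. *J. Cryptology*, 1997.

[CDKS20] C. Canonne, I. Diakonikolas, D. Kane, A. Stewart. Testing Bayesian networks. *IEEE Trans. Inf. Theory*, 2020.

[CGKS98] B. Chor, O. Goldreich, E. Kushilevitz, M. Sudan. Private information retrieval. *J. ACM*, 1998.

[CL68] C. Chow, C. Liu. Approximating discrete probability distributions with dependence trees. *IEEE Trans. Inf. Theory*, 1968.

[CPSY26] C. Canonne, Y. Pote, J. Scarlett, J. Q. Yang. Entropy equivalence testing. arXiv:2605.23225.

[CS83] R. Chen, L. Shepp. On the sum of symmetric random variables. *Amer. Statist.*, 1983.

[CY24] C. Canonne, J. Q. Yang. Entropy testing and its application to testing Bayesian networks. *NeurIPS*, 2024.

[DP17] C. Daskalakis, Q. Pan. Square Hellinger subadditivity for Bayesian networks and its applications to identity testing. *COLT*, 2017. Numbering follows arXiv:1612.03164.

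[ISW03] Y. Ishai, A. Sahai, D. Wagner. Private circuits: securing hardware against probing attacks. *CRYPTO*, 2003.

[Kim14] I. Kim. On the informational completeness of local observables. arXiv:1405.0137.

[PRWW17] G. Puccetti, P. Rigo, B. Wang, R. Wang. Centers of probability measures without the mean. arXiv:1704.02660.

[RS86] H. Rubin, T. Sellke. On the distributions of sums of symmetric random variables and vectors. *Ann. Probab.*, 1986.

[Sim77] G. Simons. An unexpected expectation. *Ann. Probab.*, 1977.

[WJB02] P. Wocjan, D. Janzing, T. Beth. Required sample size for learning sparse Bayesian networks with many variables. arXiv:cs/0204052.

## A Proof of Lemma 2.3

**The gadget.** We allow any number of parents at first. For each tame function (1) in either recipe, add the following nodes.

1. For each $(k,i)$, a node $E_{k,i}$ holds a sharing of $g_{k,i}$ into $t+1$ shares. Its parents are $v_0$, $v_k$ and the third variable of $g_{k,i}$. It has $t+1$ children, each copying one share.
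2. For each $k$ and each $\mathbf j\in[t+1]^{u_k}$, apply $\Phi_k$ to share $j_1$ of $g_{k,1}$, share $j_2$ of $g_{k,2}$, and so on. A node $F_{k,\mathbf j}$ holds a sharing of the result into $t+1$ shares. Its parents are those $u_k$ share nodes, $v_0$ and $v_k$. It also has $t+1$ children, each copying one share.
3. For $c\in[t+1]$, call the $c$-th children of all the $F$-nodes *column $c$*. A node $C_c$ holds the sum of this column.
4. The output node holds $\bigoplus_cC_c$, which equals $f$ by multilinearity.

To generate $p$, follow the recipe for $P$, letting each tame variable copy the output of its gadget. Then run the gadgets of $Q$. Generate $q$ symmetrically.

Since $P$ and $Q$ have the same support, every gadget is well defined under both, and its output equals the corresponding variable. Given $V$, the gadgets are independent and have the same law under $p$ and $q$. This proves item 1.

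**What $t$ families reveal.** Consider $t'$ families of nodes in one gadget, where $1\le t'\le t$. Call an $E$- or $F$-node *touched* if one of these is its family or the family of one of its children. Choose a column $c$ such that the family of $C_c$ is not among them.

The $t'$ families are then determined by the touched nodes and their parents, the columns other than $c$, and $C_1,\dots,C_{t+1}$. We can sample these from their conditional law given $V$ as follows.

- Sample each touched $E$-node from its parents.
- The touched $F$-nodes use at most $t$ shares of each untouched $E$-node. Sample these shares independently and uniformly. Their lengths are determined by $v_0$ and $v_k$.
- Sample all columns other than $c$ independently and uniformly.
- Compute the $c$-th share of each touched $F$-node from its parents and its other shares. Compute $C_c$ from $f$ and the other columns.

This uses only $f$, $v_0$, and at most two further variables per family. That is at most $2+2t'\le4t'$ variables of $V$. The family of a variable of $V$, in either DAG, is determined by at most three variables of $V$. Hence the conditional law of any $t$ families, taken from either DAG, depends on at most $4t$ variables.

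**Reducing the degree.** For each of the two DAGs, and each node with parents $X_1,\dots,X_j$ where $j\ge3$, add nodes holding the tuples $(X_1,X_2)$, $(X_1,X_2,X_3)$, and so on. Each has two parents, and the last one replaces the original parents. In each net, the tuple nodes belonging to the other DAG are generated at the end.

Both nets now have degree 2, and every node is a function of one of the old families. This gives item 2. Item 3 is immediate from the construction. □

## B The samplers in Algorithm 1 are recipes

Each uniform draw depends on at most one earlier variable, and $\ell_k$ depends on two. The following steps are tame by (2), with width $O(N)$:

- $a_m$ is a function of the $b_j$ and of $a_1,\dots,a_{m-1}$;
- $\kappa$ is a function of the $a_j$ and the residues $y_k\bmod4$;
- $b_m$ is a function of the $a_j$, of $b_1,\dots,b_{m-1}$, and of the first two bits of $z_1$, which exist because $\ell_1\ge2$.

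It remains to cut and concatenate. Let
$$\mathrm{top}_k=\prod_{l=1}^m\mathbf 1\big[(M_l,l)\le(M_k,k)\big],$$
using lexicographic order. Exactly one $k$ has $\mathrm{top}_k=1$, and for that $k$ the long string in (3) has length at most $mM_k+2$.

In the $k$-th summand below, view strings as coefficient vectors in the ring $\mathbb F_2[\omega]/(\omega^{mM_k+2}-1)$. Let $\mathrm{cut}_\ell$ be the linear map returning the first $\ell$ coefficients, padded with zeros if necessary. With $\beta$ ranging over the five possible values of $\beta(b)$, and $|\beta|$ denoting its length,
$$z_i=\bigoplus_{k,\beta}\mathrm{top}_k\,\mathbf 1[\beta(b)=\beta]\ \mathrm{cut}_{\ell_i}\Big(\omega^{-\ell_1}\cdots\omega^{-\ell_{i-1}}\Big(\beta+\sum_{l,j}\omega^{|\beta|}\omega^{M_1}\cdots\omega^{M_{l-1}}w_{l,j}\Big)\Big),$$
$$w_i=\bigoplus_k\bigoplus_{e\in\{0,2\}}\mathrm{top}_k\,\mathbf 1[1+\sigma=e]\ \mathrm{cut}_{M_i}\Big(\omega^{-e}\omega^{-M_1}\cdots\omega^{-M_{i-1}}\sum_l\omega^{\ell_1}\cdots\omega^{\ell_{l-1}}z_l\Big).$$

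Expand the inner sums. Each resulting summand is multilinear in the comparison bits of $\mathrm{top}_k$, the indicator vectors of the $b_j$ or the $a_j$, and the displayed ring elements. Each of these arguments depends only on $y_k$ and one more variable.

So $z_i$ is tame, with $v_0=\ell_i$ and $v_k=y_k$. Likewise $w_{i,m}=w_i\oplus\bigoplus_{j<m}w_{i,j}$ is tame, with $v_0=y_i$. The numbers of summands and arguments depend only on $m$, and all the new lengths are $O(N+m\|y\|)$. □

## C Proof of Lemma 2.4

Let $\mathcal H_c=\{v\in\mathbb Z^m:\sum_kv_k=c\}$. Call $\xi\in\mathbb R^m$ *sparse* if it has at most $r$ nonzero coordinates. Item 1 says that the characteristic function of $x$ is real at every sparse $\xi$.

**Cancelling the phase.** A uniformly random basis vector $e_I$ has characteristic function $u(\xi)=\frac1m\sum_ke^{\mathrm i\xi_k}$. For sparse $\xi$ we have $|u(\xi)-1|\le1/4$, so $\varphi(\xi):=\operatorname{Arg}u(\xi)$ satisfies $|\varphi(\xi)|\le\arcsin(1/4)$.

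Put $\Psi(\xi)=u(\xi)^2\,\overline{u(2\xi)}$. For sparse $\xi$,
$$\operatorname{Arg}\Psi(\xi)=2\varphi(\xi)-\varphi(2\xi),\qquad\operatorname{Re}\Psi(\xi)\ge(3/4)^3\cos\big(3\arcsin\tfrac14\big)>1/4.$$
Let $\chi$ be a smooth function equal to $0$ on $(-\infty,1/8]$ and to $1$ on $[1/4,\infty)$. Set $g=\chi(\operatorname{Re}\Psi)\operatorname{Arg}\Psi$.

The function $g$ is smooth, real, odd and $2\pi$-periodic in each coordinate. It is also invariant under adding multiples of $(1,\dots,1)$ to $\xi$. Its Fourier series therefore has the form
$$g(\xi)=\sum_{v\in\mathcal H_0\setminus\{0\}}c_v\sin\langle v,\xi\rangle,\qquad\Gamma:=\sum_v|c_v|\,\|v\|<\infty.$$
Exchanging $v$ and $-v$ where needed, we may assume $c_v\ge0$. For sparse $\xi$, telescoping gives
$$\sum_{j\ge0}2^{-j-1}g(2^j\xi)=\varphi(\xi).\tag{6}$$

Take independent $N_{j,v}\sim\mathrm{Poi}(2^{-j-1}c_v)$, independent of $I$. Their total rate is finite, so
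$$x'=e_I-\sum_{j,v}N_{j,v}\,2^jv$$
is a well-defined random element of $\mathcal H_1$. Its characteristic function is
$$u(\xi)\exp\Big(\sum_{j,v}2^{-j-1}c_v\big(e^{-\mathrm i2^j\langle v,\xi\rangle}-1\big)\Big).$$
By (6), the exponent has imaginary part $-\varphi(\xi)$ at sparse $\xi$. So $x'$ satisfies item 1.

**Tails.** Let $s\ge2$. The terms with $2^j\|v\|>s$ have total rate at most $\Gamma/s$. In each coordinate, the sum of the remaining terms has mean $O(\Gamma\log s)$ and variance at most $\Gamma s$. Chebyshev's inequality gives item 2 for $x'$.

Now add to $x'$ an independent element of $\mathcal H_0$ with probabilities proportional to $(1+\|v\|)^{-m}$. This element is symmetric, and it has $O(1/s)$ tails because $\mathcal H_0$ has rank $m-1$. The resulting law $A$ still satisfies items 1 and 2. Moreover, $A(v)\ge c\,2^{-m\lambda(v)}$ on all of $\mathcal H_1$, for some $c>0$.

**Rounding.** Process the points $v\in\mathcal H_1$ in order of nondecreasing Euclidean norm. For $i\in[r+1]$, choose $d_i=\pm(e_{2i-1}-e_{2i})$ with $\langle d_i,v\rangle\ge0$. Consider the signed measure
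$$\sum_{B\subseteq[r+1]}(-1)^{|B|}\,\delta_{v+\sum_{i\in B}d_i}.$$
All its marginals on at most $r$ coordinates vanish, because such a set of coordinates misses the support of some $d_i$. Its atoms lie in $\mathcal H_1$, and all except $v$ have strictly larger Euclidean norm than $v$.

Add to the current measure a multiple of this one, with coefficient in $[0,D_0^{-\lambda(v)})$, that makes the mass at $v$ an integer multiple of $D_0^{-\lambda(v)}$. Later steps leave this mass unchanged.

A point $v$ is affected only by the at most $3^m$ points $v'\in\mathcal H_1$ with $\|v-v'\|\le1$, and these have $\lambda(v')\ge\lambda(v)/2$. For large $D_0$, the changes at $v$ therefore total at most $3^mD_0^{-\lambda(v)/2}\le A(v)/2$ in absolute value. The corrections are absolutely summable. Their result is a probability distribution between $A/2$ and $3A/2$, with the same $r$-variable marginals as $A$. It satisfies all three items. □

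## D Proof of Lemma 2.5

Take $x$ from Lemma 2.4. We will generate $y=\zeta x$ for an independent uniform sign $\zeta$. Since the length of a tame function must be known in advance, we first couple $x$ with *independent* bounds on the lengths of its coordinates.

**Independent length bounds.** For $J\in\mathbb N^m$ write $|J|=\sum_kJ_k$. Fix a rational $\theta\in(0,1)$ with $\theta^{-m}\le\sqrt2$, and let $\rho(J)=(1-\theta)^m\theta^{|J|}$. For an integer $j_0\ge1$, define
$$\Delta(v)=\big(\max(\lambda(v_k)-j_0,0)\big)_{k\in[m]},\qquad\nu(i)=\theta^{-|i|}\Pr[\Delta(x)=i]\quad(i\in\mathbb N^m).$$
We have $\theta^{-|\Delta(x)|}\le\sqrt{2\|x\|}$, which is integrable. By dominated convergence, we can choose $j_0$ so that $\sum_{i\ne0}\nu(i)\le1/8$. Then $\nu(0)\ge7/8$.

Define $h$ recursively on $\mathbb N^m$ by
$$\sum_{i\le J}\nu(i)\,h(J-i)=1.\tag{7}$$
By induction, $0\le h\le8/7$. Multiplying (7) by $\rho(J)$ shows that the convolution of $\rho h$ with the law of $\Delta(x)$ is $\rho$. In particular, $\rho h$ is a probability distribution.

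Draw $B\sim\rho h$ independently of $(x,\zeta)$, and set $J=\Delta(x)+B$. Then $J\sim\rho$, so its coordinates are independent. Moreover,
$$\Pr[x=v\mid J]=\Pr[x=v]\;\theta^{-|\Delta(v)|}\;h(J-\Delta(v))\qquad\text{for }\Delta(v)\le J,\tag{8}$$
and this probability is zero for all other $v$.

**Denominators.** Since $\lambda(v)\le j_0+|\Delta(v)|$, item 3 of Lemma 2.4 gives an integer $D_1$ such that
$$\Pr[x=v]\,\theta^{-|\Delta(v)|}\in D_1^{-|\Delta(v)|-1}\mathbb Z.$$
Let $D_2$ be $D_1^2$ times the numerator of the rational number $\nu(0)$. Then $1/\nu(0)\in D_2^{-1}\mathbb Z$, and $\nu(i)/\nu(0)\in D_2^{-|i|}\mathbb Z$ for $i\ne0$. Induction in (7) yields $h(J)\in D_2^{-|J|-1}\mathbb Z$.

So the probabilities (8) lie in $D_2^{-|J|-2}\mathbb Z$. With $D=D_2^m$, they are integer multiples of $D^{-\|J\|-1}$.

**The recipe.** Draw $J_1,\dots,J_m$ independently, so that $J\sim\rho$. For $j,k\in[m]$, draw $R_{k,j}$ uniformly modulo $2D^{J_k+1}$. Let $k^*$ be the last index maximizing $J_k$, and put $R=\sum_jR_{k^*,j}$.

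Given $J$, the value $R$ is uniform on a set of size $2D^{\|J\|+1}$. We can therefore choose a function $y(J,R)$ whose conditional law given $J$ is that of $\zeta x$. Record $y_i$ as a sign bit followed by $J_i+j_0$ binary digits. The variables of the source are the $J_k$, the $R_{k,j}$ and the $y_k$.

To see that $y_i$ is tame, write $y_i=\bigoplus_k\mathbf 1[k^*=k]\,y_i$, and take $v_0=J_i$ and $v_k=J_k$. Given these two variables, the $k$-th summand is a function of the $2m$ quantities
$$\min(J_l,J_k+1)\quad(l\in[m]),\qquad R_{k,j}\quad(j\in[m]).$$
Each has $O(J_k+1)$ bits, and depends only on $J_k$ and one more variable.

Fix $\gamma\in(0,1)$ with $2^\gamma\theta<1$. Cut each quantity into a constant number of pieces of at most $\gamma J_k+2$ bits, and apply (2) to the pieces. This expresses $y_i$ in the form (1), with width $W=O(2^{\gamma\|J\|})$. Since $\mathbb EW<\infty$, Markov's inequality and item 2 of Lemma 2.4 give $\Pr[W+\|y\|>s]=O(1/s)$.

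**Independence from $\zeta$.** Take $r$ variables of the source, and let $S$ be the set of their indices $k$, so that $|S|\le r<m$. Given $(J,R)$, the chosen variables $R_{k,j}$ are independent and uniform, on ranges determined by $J_S$. So the $r$ variables can be generated from $(y_S,J_S)$ and independent randomness.

In the coupling above, $\Delta(x)=\Delta(y)$, so $(y_S,J_S)$ is a function of $(y_S,B)$. Here $B$ is independent of $(y,\zeta)$. Also, $y_S=\zeta x_S$ is independent of $\zeta$, because $x_S$ is symmetric. Hence the $r$ variables are jointly independent of $\zeta=\sum_ky_k$. □

## E Proof of Theorem 3.1(i)

Let $\mu=(p+q)/2$ and $\delta=\max_{|S|\le d+1}d_{\rm H}(p_S,q_S)\le1$. By the triangle inequality,
$$d_{\rm H}^2(p,q)\le2d_{\rm H}^2(p,\mu)+2d_{\rm H}^2(q,\mu)\le d_{\rm KL}(p\|\mu)+d_{\rm KL}(q\|\mu)=2H(\mu)-H(p)-H(q).$$
By symmetry, it suffices to show that $H(\mu)-H(q)\le8n\delta\log K$. Using the DAG of $q$, and the fact that conditioning reduces entropy,
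$$H(\mu)-H(q)\le\sum_i\big(H_\mu(X_i\mid X_{\Pi_i})-H_q(X_i\mid X_{\Pi_i})\big).$$

Fix $i$, let $F$ be its family, and put $f=\log(1/\mu(x_i\mid x_{\Pi_i}))$. The $i$-th term equals
$$(\mathbb E_\mu f-\mathbb E_qf)+d_{\rm KL}(q_F\|\mu_F)-d_{\rm KL}(q_{\Pi_i}\|\mu_{\Pi_i}).$$
We have
$$d_{\rm KL}(q_F\|\mu_F)\le d_{\chi^2}(q_F\|\mu_F)=\frac12\sum\frac{(p_F-q_F)^2}{p_F+q_F}\le2\delta^2.$$
Also, $\Pr_\mu[f>\log K+s]\le e^{-s}$, so $(\mathbb E_\mu f^2)^{1/2}\le\log K+\sqrt2$. By Cauchy–Schwarz, the $i$-th term is at most
$$\sqrt2\,\delta\,(\log K+\sqrt2)+2\delta^2\le8\delta\log K.$$
Summing over $i$ finishes the proof. □
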